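# Minimax Rates for Multistage Prediction of Rare or Noisy Responses in Markovian Structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ i.i.d. triples with $E(Z\mid X,Y)=E(Z\mid Y)$, where $(X,Y)$ has a density bounded above and below on a cube, and $E(Z\mid X)$ and $E(Z\mid Y)$ are Hölder smooth. We find the minimax rate for estimating $E(Z\mid X)$ uniformly in a bound $w\in[1,n]$ on the variance of the response. This range covers rare events and mostly missing responses. The pointwise rate is determined up to constants and the integrated rate up to a factor $(\log n)^5$. Recording $Y$ can improve both by a power of $n$. In integrated risk, a two-stage smoother is rate optimal for all $w$ if and only if the smoothness of $E(Z\mid Y)$ is at least half the dimension of $Y$. Below this threshold a new spectral multistage smoother can be faster by a further power of $n$. We also find the pointwise rate when the response has only a conditional moment of order $\kappa\in(1,2)$.

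*Key words and phrases:* Heavy tails, Markov property, minimax rate, multistage smoother, rare events, spectral method.

## 1. Introduction

We observe independent copies $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, of a triple satisfying $E(Z\mid X,Y)=f(Y)$. A future $Z$ must be predicted from $X$ alone, so the function to be estimated is $m(x)=E(Z\mid X=x)$. We ask how much the observations $Y_i$ are worth, and how they should be used.

Chen (1996) proposed to smooth $Z$ on $Y$ and then smooth the fitted values on $X$. For scalar variables and twice differentiable regressions, he showed that this is asymptotically as good as knowing $f$. Compared with direct smoothing, the mean squared error is divided by $(1+w/u)^{4/5}$, where $w$ is the variance of $Z$ around $f(Y)$ and $u$ is the variance of $f(Y)$ around $m(X)$.

An intermediate variable therefore matters most when $w$ is large. A rescaled indicator of an event of probability about $1/w$ has variance of order $w$. So does a reweighted response that is recorded for only a fraction $1/w$ of the sample. For heavy-tailed responses $w$ is infinite. A limit taken with $w$ fixed does not describe these cases, and in Chen's Table 1 a predicted gain of 7.62 is already realized as a median gain of at most 2.89.

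Chen, Yang and Hafner (2004) extended the method to time series, again improving the constant but not the rate. Karlsson et al. (2021) and Jung and Johansson (2022) compared multistage and direct least squares in linear and latent linear systems. Yamane et al. (2021) and Xia and Wainwright (2024) bounded the error of two-stage regression over general function classes, and Kallus and Mao (2020) gave efficiency bounds for average treatment effects when outcomes are scarce. To our knowledge, the minimax rate for $m$ as a function of $n$ and $w$ has not been determined.

We determine it under the following assumptions. The pair $(X,Y)$ has a density bounded above and below on $[0,1]^d\times[0,1]^D$. The functions $m$ and $f$ are Hölder smooth of arbitrary orders $s>0$ and $\beta>0$, and $\mathrm{Var}(Z\mid X,Y)\le w$. Throughout,
$$a=d/s,\qquad b=D/\beta,\qquad N=n/w .$$
In the examples above, $N$ is the order of the number of events or of recorded responses.

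Three estimators will be compared. Divide $[0,1]^d$ into $J$ congruent dyadic cubes. Let the vector $\phi(x)$ be an orthonormal basis of the piecewise polynomials of degree less than $s$, with each element supported on one cube. Let $\tilde G$ be the matrix $n^{-1}\sum_i\phi(X_i)\phi(X_i)^T$ with its eigenvalues below $1/L$ raised to $1/L$, the lower bound on the density. Any estimate $\hat\theta$ of $\theta=E\{\phi(X)Z\}$ gives
$$\hat m(x)=\phi(x)^T\tilde G^{-1}\hat\theta. \tag{1}$$
The *direct smoother* uses
$$\hat\theta=n^{-1}\sum_i\phi(X_i)Z_i. \tag{2}$$
Similarly, let $\psi_k(y)$ be a basis of the same kind for the space $V_k$ of piecewise polynomials of degree less than $\beta$ on $K_k=2^{kD}$ dyadic cubes. Let $\hat f_k$ be a least squares fit of $Z$ on $Y$ from $V_k$. The *two-stage smoother*, a piecewise polynomial version of Chen's estimator, uses
$$\hat\theta=n^{-1}\sum_i\phi(X_i)\hat f_k(Y_i). \tag{3}$$

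The bias of the first stage reaches $\hat\theta$ through the operator $Tg=E\{\phi(X)g(Y)\}$. This operator has bounded Hilbert–Schmidt norm, so it can transmit a large bias in only a few directions. Those directions can be sought using the pairs $(X_i,Y_i)$, which are unaffected by the noise in $Z$. We can then afford a fine first stage in those directions and use a coarse one elsewhere.

This leads to the *spectral multistage smoother*. Let $r$ be a target risk and $\ell=\log n$. Let $k_1$ and $k_2$ be the largest integers with $K_{k_1}\le n/\ell^2$ and $K_{k_2}\le n^2/J$. Split the sample into four parts of size $n'=\lfloor n/4\rfloor$.

1. For $0\le k\le k_2$, let $\hat T_{k1}$ and $\hat T_{k2}$ be the averages of $\phi(X_i)\psi_k(Y_i)^T$ over parts 1 and 2. Let $U_k$ be spanned by the eigenvectors of $\hat C_k=(\hat T_{k1}\hat T_{k2}^T+\hat T_{k2}\hat T_{k1}^T)/2$ with eigenvalues above $\lambda_k=\ell^3rK_k^{2/b}$.
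2. Put $S_k=U_k+\dots+U_{k_2}$, and let $S_{-1}$ be the whole space. Let $W_k$ be the orthogonal projection onto $S_{k-1}\cap S_k^\perp$ for $0\le k\le k_1$, and let $W_*$ be that onto $S_{k_1}$.
3. Compute $\hat f_0,\dots,\hat f_{k_1}$ from part 3, and set
$$\hat\theta=\frac1{n'}\sum_{i\in\text{part }4}\Big\{W_*\phi(X_i)Z_i+\sum_{k=0}^{k_1}W_k\phi(X_i)\hat f_k(Y_i)\Big\}. \tag{4}$$
Insert this in (1) and truncate the result to $[-L,L]$.

Several of our tools come from elsewhere. Estimating the column space of a wide matrix from products of distinct observations appears in Florescu and Perkins (2016) and Cai et al. (2021). Our lower bounds compare mixtures over random bumps, following Robins et al. (2009) and Kennedy et al. (2024). Gao and Han (2020) found exponents of a related form for treatment effects, also produced by close pairs of design points.

Section 2 states the results, Section 3 compares the rates in an example, and Section 4 is a summary. The precise conditions and the proofs are in the Appendix.

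## 2. Asymptotic Properties

Fix an interior point $x_0$ and define
$$R_{\rm pt}=\inf_{\hat m}\sup E\{\hat m(x_0)-m(x_0)\}^2,\qquad R_{\rm int}=\inf_{\hat m}\sup E\int(\hat m-m)^2dx .$$
The infimum is over all estimators based on the triples. The supremum is over all laws satisfying the stated conditions: (C1) is the density bound, (C2) is the Markov property together with the smoothness of $m$ and $f$, and (C3) is the variance bound. All statements are for sufficiently large $n$. The constants $c$, $C$ and those implied by $\asymp$ depend on neither $n$ nor $w$.

**Theorem 1.** *Under Conditions* (C1)–(C3), *for $1\le w\le n$,*
$$R_{\rm pt}\asymp r_1:=\min\Big\{N^{-\frac2{2+a}},\ \ n^{-\frac2{2+a}}+N^{-1}+(nN)^{-\frac2{2+a+b}}\Big\}. \tag{5}$$
*The first entry is attained by* (2) *and the second by* (3). *For estimators that use only the pairs $(X_i,Z_i)$, the pointwise and integrated minimax risks are both of order $N^{-2/(2+a)}$.*

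The term $n^{-2/(2+a)}$ is the rate of Stone (1980) for an oracle who knows $f$. The term $N^{-1}$ is the cost of estimating the single number $EZ$.

**Corollary 1.** *If in addition $\beta\ge D/2$, then $R_{\rm pt}\asymp n^{-2/(2+a)}+N^{-1}$. The ratio of the pointwise minimax risks without and with the $Y_i$ is then of order*
$$\min\{w^{2/(2+a)},\ (n/w)^{a/(2+a)}\}.$$

**Proof.** For $b\le2$, the last term of (5) is at most $(nN)^{-2/(4+a)}$. This is a weighted geometric mean of $n^{-2/(2+a)}$ and $N^{-1}$, and each of these is at most $N^{-2/(2+a)}$. ∎

For $s=\beta=2$ and $d=D=1$, the ratio is $\min\{w^{4/5},(n/w)^{1/5}\}$. Chen's factor thus has the right order up to $w=n^{1/5}$. There the gain peaks at $n^{4/25}$, and no estimator does better.

Over Hölder classes, pointwise and integrated rates usually agree. Here they can differ by a power of $n$.

**Theorem 2.** *Under Conditions* (C1)–(C3), *for $1\le w\le n$,*
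$$c\,r_2\le R_{\rm int}\le C(\log n)^5\,r_2,$$
*where*
$$r_2=\min\Big\{N^{-\frac2{2+a}},\ \ n^{-\frac2{2+a}}+N^{-1}+n^{-\frac1b}N^{-\frac12}+n^{-\frac4{a+b}}\Big\}. \tag{6}$$
*The upper bound is attained by* (2), (3) *or* (4). *In contrast, the smallest worst-case integrated risk of* (2) *and* (3), *over all deterministic choices of $J$ and $k$, is of order $r_1$.*

The two new terms have different sources. The sample cannot resolve details of $f$ of size $n^{-1/b}$, and $n^{-1/b}N^{-1/2}$ is the cost of estimating their effect from the raw responses. The term $n^{-4/(a+b)}$ comes from details so fine that too few pairs $Y_i,Y_{i'}$ are close enough to reveal the directions in which they act.

**Corollary 2.** *Assume* (C1)–(C3). *If $\beta\ge D/2$, then $R_{\rm int}\asymp n^{-2/(2+a)}+N^{-1}$ for all $1\le w\le n$, and the two-stage smoother attains this rate. If $\beta<D/2$, let $N=n^\nu$ with $\nu$ in the nonempty interval*
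$$\frac2{a+b}<\nu\le\frac2{\max(2+a,\,b)} .$$
*Then* (4) *has integrated risk at most $C(\log n)^5/N$. Every deterministic tuning of* (2) *or* (3) *has worst-case integrated risk at least $cn^{\eta}/N$, for some $\eta>0$.*

**Proof.** If $b\le2$, then $r_1$ and $r_2$ are both of order $n^{-2/(2+a)}+N^{-1}$. If $b>2$, the upper limit on $\nu$ makes $N^{-1}$ the largest summand in (6). The lower limit gives $2(1+\nu)/(2+a+b)<\nu$, so $r_1$ exceeds $N^{-1}$ by a power of $n$. ∎

The lower bounds in Theorems 1 and 2 already hold in each of the following submodels, where $t=f(Y)\in[1/4,3/4]$.

- *Gaussian noise:* $Z$ is normal with mean $t$ and variance $w$.
- *Rare events:* $Z=w$ with probability $t/w$, and $Z=0$ otherwise.
- *Missing binary responses:* $Z=\pm w$ with probabilities $(1\pm t)/(2w)$, and $Z=0$ otherwise.

In the second submodel, $\hat m-m$ measures the relative error of the estimated event probability.

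Finally, replace the variance bound by Condition (C4), a bounded conditional moment of order $\kappa\in(1,2)$. Put $q=\kappa/(\kappa-1)>2$.

**Theorem 3.** *Under Conditions* (C1), (C2) *and* (C4),
$$R_{\rm pt}\asymp\min\Big\{n^{-\frac2{q+a}},\ \ n^{-\frac2{2+a}}+n^{-\frac2q}+n^{-\frac4{q+a+b}}\Big\}. \tag{7}$$
*Without the $Y_i$, the pointwise and integrated minimax risks are of order $n^{-2/(q+a)}$. If $\beta\ge D/2$, then $R_{\rm int}\asymp R_{\rm pt}\asymp n^{-2/(2+a)}+n^{-2/q}$.*

Here $n^{-2/q}$ is the rate for a single heavy-tailed mean (Devroye et al. (2016)). By (7), recording $Y$ improves the pointwise exponent exactly when $b<q+a$. For $s=\beta=2$ and $d=D=1$, a moment of order $5/3$ suffices for the classical rate $n^{-4/5}$. Under the same assumption, the best rate from the pairs is $n^{-2/3}$.

## 3. Comparison of the Rates

Let $m$ and $f$ be Lipschitz, let $d=2$, and suppose that about $\sqrt n$ events are observed. Table 1 is computed from (5) and (6).

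Table 1. Exponents $\gamma$ in the integrated risk $n^{-\gamma}$, ignoring logarithms

| $D$ | Pairs only | Better of (2) and (3) | Minimax | Oracle knowing $f$ |
|---|---|---|---|---|
| 2 | 1/4 | 1/2 | 1/2 | 1/2 |
| 4 | 1/4 | 3/8 | 1/2 | 1/2 |
| 6 | 1/4 | 3/10 | 5/12 | 1/2 |
| 10 | 1/4 | 1/4 | 1/3 | 1/2 |
| 14 | 1/4 | 1/4 | 1/4 | 1/2 |

The third column is also the pointwise minimax exponent. At $D=4$ the spectral smoother still matches the oracle, while the two-stage smoother does not. The rows $D=6$ and $D=10$ are governed by the two new terms of (6). At $D=10$ the intermediate variable gives no gain in rate at a fixed point, yet it improves the integrated rate by a power of $n$.

## 4. Summary

Under (C1) and (C2), the Markov property can change the rate of convergence when the response is rare, often missing or heavy tailed. At a point, the better of direct and two-stage smoothing is rate optimal. For the whole function under a variance bound, this remains true at every noise level only when $\beta\ge D/2$. Below that threshold the optimal exponent is recovered by letting the first-stage resolution depend on directions learned from the pairs $(X_i,Y_i)$.

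Some questions remain. There is a logarithmic gap in Theorem 2 when $\beta<D/2$, and in that case we have not determined the integrated rate under (C4). Our tuning uses the parameters of the class. We impose no smoothness on the joint density, and such an assumption could improve the rates when $\beta<D/2$.

## Appendix. Conditions and Proofs

Fix $L\ge2$. The Hölder norm of order $s$ is the maximum of the supremum norms of the derivatives of order less than $s$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$.

(C1): $(X,Y)$ has a density $p$ on $[0,1]^d\times[0,1]^D$ with $1/L\le p\le L$.

(C2): $E(Z\mid X,Y)=f(Y)$. The Hölder norms of $m$, of order $s$, and of $f$, of order $\beta$, are at most $L$.

(C3): $\mathrm{Var}(Z\mid X,Y)\le w$.

(C4): $E(|Z|^\kappa\mid X,Y)\le L$.

Constants may depend on $d,D,s,\beta,L,\kappa$ and $x_0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The dimension of $\phi$ and $\sup|\phi|^2$ are at most $CJ$, and the same holds for $\psi_k$ with $K_k$ in place of $J$. The $L^2$ projection $\Pi_k$ onto $V_k$ satisfies $\|f-\Pi_kf\|_\infty\le CK_k^{-1/b}$. By Bessel's inequality, $\|T\|_F^2\le\iint p^2\le L^2$.

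### Upper bounds

A subscript $j$ denotes the block of coordinates belonging to the $j$th cube of $[0,1]^d$.

**Lemma 1.** *There are random variables $\rho_j\ge0$ with $E\rho_j\le CJ/n$ such that, for $x$ in cube $j$, the estimator* (1) *satisfies*
$$\{\hat m(x)-m(x)\}^2\le C\big(J^{-2/a}+J|\hat\theta_j-\theta_j|^2+\rho_j\big).$$

**Proof.** The matrix $G=E\phi(X)\phi(X)^T$ is block diagonal with eigenvalues at least $1/L$. Put $\gamma=G^{-1}\theta$. Since $E|\phi_j(X)|\le CJ^{-1/2}$, we have $|\gamma_j|\le CJ^{-1/2}\|m\|_\infty$. The map $m\mapsto\phi^T\gamma$ is therefore bounded in the supremum norm. It reproduces piecewise polynomials, so $\|\phi^T\gamma-m\|_\infty\le CJ^{-1/a}$. Also,
$$\tilde G^{-1}\hat\theta-\gamma=\tilde G^{-1}\{\hat\theta-\theta+(G-\tilde G)\gamma\}.$$
This gives the inequality with $\rho_j=\|\tilde G_j-G_j\|_F^2$. Raising the eigenvalues is a projection onto a convex set containing $G_j$. Hence $E\rho_j\le E|\phi_j(X)|^4/n\le CJ/n$. ∎

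For use with truncated responses, the next lemma allows a small violation of the Markov property. The target remains $m(x)=E\{f(Y)\mid X=x\}$, with $\theta=Tf$.

**Lemma 2.** *Assume* (C1), (C3) *and the smoothness in* (C2). *Suppose $|E(Z\mid X,Y)-f(Y)|\le h$, $w\ge1$ and $J\le n$, and put $K=K_k$. Uniformly in $x$, the mean squared error of* (3) *is at most*
$$C\Big(J^{-2/a}+K^{-2/b}+\frac Jn+\frac1N+\frac{JK}{nN}+h^2\Big),$$
*and that of* (2) *is at most $C(J^{-2/a}+J/N+h^2)$.*

**Proof.** Let $H$ be the $n\times n$ hat matrix of the first stage. It depends only on $\mathbf Y=(Y_1,\dots,Y_n)$. It is an orthogonal projection with one diagonal block of bounded rank for each occupied cube.

Fix a coordinate $\varphi$ of $\phi$ and put $\omega_i=\sqrt J\varphi(X_i)$. Given $\mathbf Y$, the $\omega_i$ are independent, with $E(|\omega_i|\mid\mathbf Y)\le C$ and $E(\omega_i^2\mid\mathbf Y)\le CJ$. Thus, for any vector $v$ determined by $\mathbf Y$,
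$$E\Big\{\Big(\sum_i|\omega_iv_i|\Big)^2\,\Big|\,\mathbf Y\Big\}\le Cn|v|^2,\qquad E(\omega^TH\omega\mid\mathbf Y)\le C(n+J\operatorname{tr}H). \tag{8}$$

Write the response vector as $\mathbf f+e+\zeta$. Here $\mathbf f_i=f(Y_i)$, $|e_i|\le h$, and $\zeta$ is centered given all the $X_i$ and $Y_i$. The error in the chosen coordinate of $\sqrt J\hat\theta$ is
$$\frac{\omega^T\mathbf f-E\omega^T\mathbf f}{n}-\frac{\omega^T(I-H)\mathbf f}{n}+\frac{\omega^TH\zeta}{n}+\frac{\omega^THe}{n}.$$
We bound the second moments of the four terms.

- The first is at most $CJ/n$.
- The second is at most $CK^{-2/b}$, by (8) and $|(I-H)\mathbf f|^2\le CnK^{-2/b}$.
- The third is at most $wn^{-2}E\omega^TH\omega\le C/N+CJK/(nN)$.
- For the fourth, the matrix $(|H_{ii'}|)$ has bounded operator norm, because its blocks have bounded Hilbert–Schmidt norm. Applying (8) to $v_i=h\sum_{i'}|H_{ii'}|$ gives the bound $Ch^2$.

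Lemma 1 now gives the result for (3). For (2), repeat the argument with $H=I$. ∎

**Proof of the upper bounds in Theorems 1 and 3.** Let $r$ be either entry of the minimum in (5). Take $J\asymp r^{-a/2}$ and $K\asymp r^{-b/2}$. Lemma 2 with $h=0$ bounds the mean squared error of the corresponding estimator by $Cr$.

For Theorem 3, let $\varepsilon^2$ be either entry of (7). Replace $Z$ by $Z1\{|Z|\le\varepsilon^{1-q}\}$. By (C4), Lemma 2 applies with $h=L\varepsilon$ and $w=L\varepsilon^{2-q}$. With $J\asymp\varepsilon^{-a}$ and $K\asymp\varepsilon^{-b}$ it gives the bound $C\varepsilon^2$.

These bounds are uniform in $x$, so they also hold for the integrated risk. ∎

We turn to (4). Let $b>2$, let $r$ be the second entry of (6), and take $J\asymp r^{-a/2}$. Then $J\le n$, so $k_1\le k_2$, and
$$\frac Jn+\Big(\frac J{n^2}\Big)^{2/b}+\frac1N+\frac{n^{-2/b}}{rN}\le Cr. \tag{9}$$

We use the following consequence of the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Suppose a random matrix $\Xi$ has dimensions at most $Cn^2$, satisfies $\|\Xi\|\le u$, and has $\|E\Xi\Xi^T\|\le v$ and $\|E\Xi^T\Xi\|\le v$. With probability at least $1-n^{-5}$, the average of $n'$ independent copies is within $C(\sqrt{v\ell/n}+u\ell/n)$ of $E\Xi$ in operator norm.

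Put $T_k=E\phi(X)\psi_k(Y)^T$, the matrix of $T$ restricted to $V_k$.

**Lemma 3.** *With probability at least $1-1/n$, the following holds for all $k\le k_2$: $\dim U_k\le3L^2/\lambda_k$, and $|T_k^Te|^2\le3\lambda_k$ for every unit vector $e\perp U_k$.*

**Proof.** Fix $k$, and write $K=K_k$ and $\Delta_i=\hat T_{ki}-T_k$. For a fixed matrix $F$, apply Bernstein's inequality to $\Xi=\phi(X)\psi_k(Y)^TF$. Since $p\le L$ and the bases are orthonormal, $\|E\Xi\Xi^T\|\le L\|F\|_F^2$ and $\|E\Xi^T\Xi\|\le CJ\|F\|^2$. With probability at least $1-n^{-5}$, therefore,
$$\|\Delta_iF\|\le C\sqrt{\ell/n}\,\big(\|F\|_F+\sqrt J\|F\|\big)+\frac{C\ell\sqrt J}n\sup_y|F^T\psi_k(y)|. \tag{10}$$

If $F$ is an orthogonal projection of rank at most $CJ$, the right side is at most
$$\chi=C\ell\big(\sqrt{J/n}+\sqrt{JK}/n\big).$$
Note that $\chi\le C\ell$, because $J\le n$ and $JK\le n^2$. We use this bound for the projection $F_0$ onto the row space of $T_k$, and for the coordinate projections of the $K$ cubes. The latter give $\sup_y|\Delta_2\psi_k(y)|\le C\sqrt K\chi$. Taking $F=I$ gives $\|\Delta_2\|\le C\ell\sqrt{(J+K)/n}$.

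Now condition on part 2 and apply (10) to $\Delta_1$ with $F=\Delta_2^T$. Since $\|\Delta_2\|_F\le C\sqrt J\|\Delta_2\|$, we obtain
$$\|\Delta_1\Delta_2^T\|+2\chi^2\le C\ell^2(J+\sqrt{JK})/n. \tag{11}$$
The function $K^{-2/b}\sqrt{JK}/n$ is monotone on $1\le K\le n^2/J$. By (9), it is at most $Cr$ at both endpoints. The right side of (11) is thus at most $C\ell^2rK^{2/b}\le\lambda_k/2$.

For a unit vector $e$,
$$e^T\hat C_ke=|T_k^Te|^2+e^T(\Delta_1+\Delta_2)F_0T_k^Te+e^T\Delta_1\Delta_2^Te .$$
The middle term is at most $2\chi|T_k^Te|\le|T_k^Te|^2/2+2\chi^2$ in absolute value. Hence
$$\tfrac12|T_k^Te|^2-\tfrac12\lambda_k\le e^T\hat C_ke\le\tfrac32|T_k^Te|^2+\tfrac12\lambda_k .$$
For $e\perp U_k$, the left inequality gives $|T_k^Te|^2\le3\lambda_k$. For $e\in U_k$, the right one gives $|T_k^Te|^2\ge\lambda_k/3$. Summing over an orthonormal basis of $U_k$ and using $\|T_k\|_F\le L$ bounds the dimension. A union bound over the $O(n^2\ell)$ applications of (10) completes the proof. ∎

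**Proof of the upper bound in Theorem 2.** The first entry of (6) is attained by (2). If $b\le2$, then $r_2\asymp r_1$ and (3) suffices. It remains to analyze (4) for $b>2$.

Let $\Omega$ be the event that the conclusion of Lemma 3 holds and that, for all $k\le k_1$, the empirical Gram matrix of $\psi_k$ on part 3 has eigenvalues at least $1/(2L)$. Bernstein's inequality with $u,v\le CK_k\le Cn/\ell^2$ shows that $P(\Omega^c)\le2/n$. Because $\hat m$ is truncated, $\Omega^c$ contributes at most $Cr$ to the risk. By Lemma 1, it suffices to prove $E(|\hat\theta-\theta|^21_\Omega)\le C\ell^5r$.

Condition on parts 1 and 2 and on the $Y_i$ of part 3, and suppose that $\Omega$ holds. Summing a geometric series gives
$$\dim S_k\le CK_k^{-2/b}/(\ell^3r). \tag{12}$$
Let $\bar f_k$ be the conditional mean of $\hat f_k$. Then $\bar f_k-\Pi_kf$ is the least squares fit to $f-\Pi_kf$, so $\|\bar f_k-\Pi_kf\|_2\le CK_k^{-1/b}$. The coefficient vector of $\hat f_k$ has covariance at most $(C/N)I$. In particular $E\|\hat f_k\|_2^2\le C(1+K_k/N)$.

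The projections $W_*,W_0,\dots,W_{k_1}$ are mutually orthogonal and sum to $I$. Hence
$$\hat\theta-\theta=Q_1+Q_2+Q_3,\qquad Q_2=\sum_kW_kT(\hat f_k-\bar f_k),\qquad Q_3=\sum_kW_kT(\bar f_k-f),$$
where $Q_1$ is the deviation of (4) from its mean given parts 1–3.

*The term $Q_1$.* For an orthogonal projection $W$ we have $\int|W\phi|^2dx=\operatorname{rank}W$. Since $p\le L$,
$$E|Q_1|^2\le C\Big\{\frac{\dim S_{k_1}}N+\frac Jn+\sum_{k=1}^{k_1}\frac{K_k\dim S_{k-1}}{nN}\Big\}.$$
We have $b>2$ and $K_{k_1}\asymp n/\ell^2$. By (12), the first and last terms are therefore at most $Cn^{-2/b}/(rN)$. By (9), $E|Q_1|^2\le Cr$.

*The term $Q_2$.* By orthogonality,
$$E|Q_2|^2\le\frac CN\sum_k\|W_kT\|_F^2\le \frac CN\le Cr .$$

*The term $Q_3$.* Put $W_{<j}=\sum_{k\le\min(j-1,k_1)}W_k$. Telescoping gives
$$Q_3=\sum_{k=0}^{k_1}W_kT(\bar f_k-\Pi_kf)-\sum_{j=1}^{k_2}W_{<j}T(\Pi_j-\Pi_{j-1})f-(I-W_*)T(f-\Pi_{k_2}f).$$
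The range of $W_k$ is orthogonal to $U_k$, and that of $W_{<j}$ is orthogonal to $U_j$. By Lemma 3, a summand of level $k$ in either sum has norm at most $C\sqrt{\lambda_k}K_k^{-1/b}=C\sqrt{\ell^3r}$. The last term has norm at most $C(J/n^2)^{1/b}\le C\sqrt r$. There are $O(\ell)$ terms, so $|Q_3|^2\le C\ell^5r$. ∎

### Lower bounds

Given $(X,Y)$, the response will have density $g_{f(Y)}$, where $g_t$ has mean $t$ and
$$\int(g_t-g_{t'})^2/g_{t''}\le C(t-t')^2/w \tag{13}$$
for all admissible $t,t',t''$. In particular, the Kullback–Leibler divergence satisfies $\mathrm{KL}(g_t,g_{t'})\le C(t-t')^2/w$.

The three submodels of Section 2 satisfy (C3) and (13) on the interval $[1/4,3/4]$, whose center we denote by $t_0$. For the discrete submodels this is immediate. For the Gaussian one, the integral equals $\sum_{i\ge1}(u^i-v^i)^2/i!$, with $u=(t-t'')/\sqrt w$ and $v=(t'-t'')/\sqrt w$.

Fix nonzero smooth functions $B$ and $A$, supported inside the unit cubes of $\mathbb R^d$ and $\mathbb R^D$ and bounded by $1/2$. Choose $B$ orthogonal to the polynomials of degree less than $s$ and nonzero at the center. Choose $A$ odd about the center, and put $\alpha=\int A^2$. Both functions integrate to zero.

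Let $B_j$ and $A_k$ be their copies on the cubes of dyadic partitions into $J$ and $K$ cubes, with amplitudes unchanged. From here on $k$ indexes cubes. There is $c_1>0$ such that $\sum t_jB_j$ has Hölder norm at most $1/4$ whenever all $|t_j|\le c_1J^{-1/a}$. The same holds for $\sum t_kA_k$ whenever all $|t_k|\le c_1K^{-1/b}$.

To prove a lower bound of order $r\le1$, put $\varepsilon=c_0\sqrt r$ with $c_0$ small. Unless stated otherwise, $J\asymp\varepsilon^{-a}$ and $K\asymp\varepsilon^{-b}$ are the largest values that allow amplitude $\varepsilon$. We use $M=J$ bumps $B_j$ for the integrated risk. For the pointwise risk we use $M=1$ bump, whose cube is translated to be centered at $x_0$.

The next lemma is a form of Assouad's lemma (see Tsybakov (2009)).

**Lemma 4.** *Draw $\sigma$ uniformly from $\{-1,1\}^M$, then draw a law given $\sigma$, and then draw the sample. Suppose that:*

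(i) *with probability at least $7/8$, the law belongs to the class and $m=t_0+\sum_{j\le M}\mu_jB_j$ with $\sigma_j\mu_j\ge c\varepsilon$ for all $j$;*

(ii) *for each $j$, reversing $\sigma_j$ changes the distribution given $\sigma$ of the data used by $\hat m$ on cube $j$ by at most $1/2$ in total variation.*

*Then the worst-case risk of $\hat m$ is at least $c'\varepsilon^2$. The risk is integrated if $M=J$ and pointwise if $M=1$.*

**Proof.** By (ii), the sign of $\int(\hat m-t_0)B_j$ differs from $\sigma_j$ with probability at least $1/4$. With probability at least $1/8$, this happens together with the event in (i). The integrated squared error on cube $j$ is then at least $c\varepsilon^2/J$. Sum over $j$. For the pointwise risk, use the sign of $\{\hat m(x_0)-t_0\}B_1(x_0)$. ∎

We use four families of laws. In each, $3/4\le p\le5/4$ and both marginals of $p$ are uniform. Put $u_\sigma=\sum_{j\le M}\sigma_jB_j$. By Pinsker's inequality, a small Kullback–Leibler divergence implies (ii).

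**Family I.** Take $p=1+\varepsilon u_\sigma(x)A(y)$ and $f=t_0+c_1A$. Then $m=t_0+c_1\alpha\varepsilon u_\sigma$. Reversing one sign gives divergence at most $Cn\varepsilon^2/J\asymp n\varepsilon^{2+a}$. Both minimax risks are therefore at least $cn^{-2/(2+a)}$.

**Family II.** Take $p=1$ and $f=m=t_0\pm\varepsilon$. The divergence is at most $CN\varepsilon^2$. The two-point argument shows that both risks are at least $c/N$.

**Family III.** Let $\xi_1,\dots,\xi_K$ be independent uniform signs, put $\xi=\sum_k\xi_kA_k$, and take
$$p=1+u_\sigma(x)\xi(y),\qquad f=t_0+\varepsilon\xi(y).$$
Then $m=t_0+\alpha\varepsilon u_\sigma$, so (i) holds.

Average the law of one observation over the $\xi_k$. The pair $(X,Y)$ becomes uniform. For $y$ in cube $k$, the conditional density of $Z$ becomes
$$\tfrac12(g_++g_-)+\tfrac12u_\sigma(x)A_k(y)(g_+-g_-),\qquad g_\pm=g_{t_0\pm\varepsilon A_k(y)}. \tag{14}$$
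This is at least $3g_+/8$. By (13), reversing $\sigma_j$ changes (14) by a divergence of at most $C\varepsilon^2/w$, and only when $x$ lies in cube $j$.

Since $A$ is odd, the law of $(X,Z)$ does not depend on the $\xi_k$. It therefore equals the corresponding marginal of the averaged law. The divergence for $n$ pairs $(X_i,Z_i)$ is thus at most $CN\varepsilon^2/J\asymp N\varepsilon^{2+a}$. This proves the lower bound $cN^{-2/(2+a)}$ for estimators that ignore $Y$, in both risks.

Now consider the full sample and fix $j$. Call an observation *marked* if its $X_i$ lies in cube $j$. Let $\mathcal D$ record which observations are marked and which cube contains each $Y_i$. The bumps integrate to zero, so $\mathcal D$ has the same distribution as when $p=1$ and is independent of all the signs. Given $\sigma$ and $\mathcal D$, the data in different $Y$-cubes are independent. The law in a $Y$-cube with no marked observation does not depend on $\sigma_j$.

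The probability that some marked observation shares its $Y$-cube with another observation is at most $n^2/(JK)$. Otherwise, each marked observation follows (14). The expected number of marked observations is $n/J$. By the inequalities of Pinsker and Jensen, the total variation distance in (ii) is at most
$$\frac{n^2}{JK}+C\Big(\frac{N\varepsilon^2}J\Big)^{1/2}\le Cn^2\varepsilon^{a+b}+C(N\varepsilon^{2+a})^{1/2}.$$
It follows that
$$R_{\rm int}\ge c\min\{N^{-2/(2+a)},\,n^{-4/(a+b)}\}. \tag{15}$$

**Family IV.** Let $\eta_{jk}$, for $j\le M$ and $k\le K$, be independent uniform signs. Take
$$p=1+\sum_{j,k}\eta_{jk}B_j(x)A_k(y),\qquad f=t_0+\delta\sum_k\xi_kA_k(y),\qquad \xi_k=\sin\Big(M^{-1/2}\sum_j\sigma_j\eta_{jk}\Big).$$
In this family the pairs $(X_i,Y_i)$ carry no information about $\sigma$. We have $m=t_0+\sum_j\mu_jB_j$ with $\mu_j=\alpha\delta K^{-1}\sum_k\eta_{jk}\xi_k$. The addition formula for the sine gives
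$$E(\eta_{jk}\xi_k\mid\sigma)=\sigma_j\sin(M^{-1/2})\cos^{M-1}(M^{-1/2}). \tag{16}$$
The modulus of (16) lies between $cM^{-1/2}$ and $M^{-1/2}$.

Fix $j$ and condition on $\mathcal D$ as before. In a $Y$-cube $k$ with no marked observation, $\sigma_j$ and $\eta_{jk}$ enter the law only through their product. Averaging over $\eta_{jk}$ therefore removes the dependence on $\sigma_j$.

In any other $Y$-cube, hold all the $\eta$'s fixed. Reversing $\sigma_j$ leaves $p$ unchanged and moves $f$ by at most $\delta M^{-1/2}$. By (13) and convexity, such a cube contributes a divergence of at most $C\delta^2/(Mw)$ for each observation in it. The expected total number of observations in these cubes is at most $(n/J)(1+n/K)$. Hence
$$\mathrm{KL}\le C\frac{N\delta^2}{JM}\Big(1+\frac nK\Big). \tag{17}$$

**Proof of the lower bound in Theorem 1.** In Family IV take $M=1$ and $\delta=\varepsilon$. Then $\mu_1=\sigma_1\alpha\varepsilon\sin1$, and (17) is at most $C(N\varepsilon^{2+a}+nN\varepsilon^{2+a+b})$. Lemma 4 gives $R_{\rm pt}\ge cr$ with
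$$r=\min\{N^{-2/(2+a)},\,(nN)^{-2/(2+a+b)}\}. \tag{18}$$
Together with Families I and II, this gives $R_{\rm pt}\ge cr_1$. The bound for the pairs was proved under Family III. ∎

**Proof of the lower bounds in Theorem 2.** In view of Families I and II and (15), it remains to show $R_{\rm int}\ge cr$ for
$$r=\min\{N^{-2/(2+a)},\,n^{-1/b}N^{-1/2}\}.$$
By Family II we may assume $Nr\ge1$. In Family IV, let $K$ be the largest dyadic partition size not exceeding $n$. Let $M=J$ be the largest one not exceeding $Nr$, and put $\delta=\varepsilon\sqrt M$.

Then $\delta\le c_0r\sqrt N\le c_0n^{-1/b}$, so $f$ is admissible. Also $M\le Nr\le r^{-a/2}$, so $\varepsilon\le c_0J^{-1/a}$. By (16) and Hoeffding's inequality, we have $c\varepsilon\le\sigma_j\mu_j\le\varepsilon$ for all $j$, except with probability at most $2M\exp(-cn/M)$. This probability tends to zero because $M\le n^{a/(2+a)}$. Thus (i) holds. The divergence (17) is at most $CN\varepsilon^2/J\le Cc_0^2$, so (ii) holds. This proves $R_{\rm int}\ge cr_2$.

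Now let $\hat m$ be (2) or (3), with $J'$ cubes in $x$ and any first-stage resolution. To show that its worst-case integrated risk is at least $cr_1$, it suffices by Families I and II to treat the value $r$ in (18). Use Family III with $M=J$.

If $J'\le J$, then $\hat m$ is a polynomial of degree less than $s$ on each of the $J$ cubes. It is orthogonal to every $B_j$, so its integrated squared error is at least $\int(m-t_0)^2\ge c\varepsilon^2$.

If $J'>J$, the restriction of $\hat m$ to cube $j$ can be computed after erasing the unmarked $X_i$. The other bumps then integrate out. The remaining data have the same law as the similarly reduced data in Family IV with the single bump $B_j$, signs $\eta_{jk}=\sigma_j\xi_k$ and $\delta=\varepsilon/\sin1$. So (17) gives (ii), and Lemma 4 gives a risk of at least $c\varepsilon^2$.

The matching upper bound $Cr_1$ follows from Lemma 2. ∎

**Proof of the lower bounds in Theorem 3.** Take $t_0=0$. Family I with $Z=f(Y)$ gives $cn^{-2/(2+a)}$ for both risks.

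For $|t|\le\varepsilon$, let $g_t$ put masses $(2\varepsilon)^q\{1\pm t/(2\varepsilon)\}/2$ at $\pm(2\varepsilon)^{1-q}$, and the remaining mass at zero. This law has mean $t$ and absolute moment of order $\kappa$ equal to one. It satisfies (13) with $w=\varepsilon^{2-q}$.

Families II and III, and Family IV with $M=1$ and $\delta=\varepsilon$, all have $|f|\le\varepsilon$. They therefore apply with $N=n\varepsilon^{q-2}$.

- Family II has divergence at most $Cn\varepsilon^q$. This gives $cn^{-2/q}$ for both risks.
- Family III has divergence at most $Cn\varepsilon^{q+a}$ for the pairs. This gives $cn^{-2/(q+a)}$ for both risks when $Y$ is ignored.
- Family IV has divergence at most $C(n\varepsilon^{q+a}+n^2\varepsilon^{q+a+b})$. This gives $R_{\rm pt}\ge c\min\{n^{-2/(q+a)},n^{-4/(q+a+b)}\}$.

These bounds prove (7). If $b\le2$, then $(q+a+b)/2\le\max(2+a,q)$. In that case (7) is of order $n^{-2/(2+a)}+n^{-2/q}$, and Families I and II give the same lower bound for $R_{\rm int}$. ∎
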